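# Sparse Sign Matrices for Dimensionality Reduction, without the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V$ be a finite set of unit vectors with frame bound $t=\|\sum_{v\in V}vv^{\mathsf T}\|_{\rm op}$. We construct, in deterministic polynomial time, a $\{-1,0,1\}$ matrix with $\tilde O(\varepsilon^{-2}\ln(et))$ rows and $\tilde O(\varepsilon^{-1}\ln(et))$ nonzero entries per column which, after scaling, preserves the norm of every vector of $V$ to within $1\pm\varepsilon$. Neither bound depends on the number of vectors or on their dimension. If every coordinate is used by at most $T$ vectors, then $t\le T$. We obtain the same number of rows with $\pm1$ entries.

The main ingredient is a simultaneous form of the Hanson-Wright inequality. We show that rounding to signs changes all the quadratic forms by a small error plus their inner product with one positive semidefinite matrix. That matrix can be put back using far fewer nonzero entries than were rounded.

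## 1 Introduction

The Johnson-Lindenstrauss (J-L) Lemma [14] embeds $n$ vectors into $O(\varepsilon^{-2}\ln n)$ dimensions while nearly preserving their norms. Achlioptas [1] showed that a matrix of random signs suffices, and Kane and Nelson showed that most entries can be zero.

**Lemma 1.1** ([15]). *For any set $V$ of $n$ unit vectors in $\mathbb R^d$ and $\varepsilon\in(0,1/2)$, there is $\Pi\in\{-1,0,1\}^{m\times d}$ with $m=O(\varepsilon^{-2}\ln n)$ and exactly $s=O(\varepsilon^{-1}\ln n)$ nonzero entries per column, such that*
$$(1-\varepsilon)s\le\|\Pi v\|_2^2\le(1+\varepsilon)s\qquad\forall v\in V.\tag{1.1}$$

Dadush, Guzmán and Olver [7] find such a matrix deterministically. Their signing algorithm is fast because a sign in column $j$ affects only the vectors with $v_j\ne0$. Its pessimistic estimator is nevertheless a sum over all of $V$, so the output has the size dictated by a union bound. We ask whether limited interaction between the vectors can also make the *matrix* smaller. If each coordinate is used by at most $T$ vectors, can $\ln n$ be replaced by $\ln T$ in Lemma 1.1?

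**Input-dependent embeddings.** Jain [12] recently obtained the sharp dimension $O(\varepsilon^{-2}\ln(2+\varepsilon^2n))$ for the distances among $n$ points. Høgsgaard et al. [11] improved the sparsity in Lemma 1.1 when $d$ is much smaller than $n$. Both bounds grow with $n$. The Lovász Local Lemma replaces $n$ by the number of vectors whose supports meet a given one, but this can be $n$ even when $T=2$. A different kind of locality, in which only distances along the edges of a graph matter, is studied by Jain and Tu [13].

**Discrepancy.** For linear forms, bounds depending only on $T$ go back to Beck and Fiala [6]. Guo, Fang and Lu proved the stronger Komlós conjecture [9] and then gave an algorithm [10], building on [5, 8]. These theorems keep signed sums small. Dimensionality reduction must also keep them from being too small, which is not a convex requirement.

**Contributions and techniques.** We answer the question positively, up to lower-order factors and under a weaker hypothesis. Put
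$$t=\Big\|\sum_{v\in V}vv^{\mathsf T}\Big\|_{\rm op},\qquad L=\ln(et).$$
Cauchy-Schwarz on each support gives $t\le T\le n$. A union of $k$ orthonormal bases has $t=k$, however dense its vectors are. In the next two theorems, $\tilde O$ hides a fixed power of $\ln(eL/\varepsilon)$.

**Theorem 1.2.** *Let $V$ be a finite set of unit vectors in $\mathbb R^d$ and $\varepsilon\in(0,1/2)$. In deterministic polynomial time one can find $\Pi\in\{-1,0,1\}^{m\times d}$ satisfying (1.1), with $m=\tilde O(L/\varepsilon^2)$ and exactly $s=\tilde O(L/\varepsilon)$ nonzero entries per column.*

**Theorem 1.3.** *Under the same conditions, one can find $\Pi\in\{-1,1\}^{m\times d}$ satisfying (1.1) with $s=m=\tilde O(L/\varepsilon^2)$.*

Since $t\le n$, the lower bounds of [16, 17] show that the parameters of Theorem 1.2 are optimal up to the hidden factors when $t$ is large in terms of $1/\varepsilon$. For a single orthonormal basis, any row of the matrix in Theorem 1.3 is a signing of bounded discrepancy. That theorem therefore contains the Komlós bound for orthogonal matrices.

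We use the Gaussian moment generating functions of [7] as pessimistic estimators. Instead of adding them up, we combine them through the spectral potential of [10], following Bansal's exposition [3]. The proof then alternates two operations.

- *Rounding.* A discrepancy walk correlates the signs, and this can collapse the norm of an input vector. We record the missing variance in a positive semidefinite matrix, the *debt*, whose diagonal is small.
- *Repayment.* A second walk produces a few real rows that act like the debt on all the inputs. If the rounding involved fractional mass $\nu$ per column, the new rows have mass only $\tilde O(\sqrt\nu)$. They can be rounded in turn, and the process ends quickly.

We do not know whether the hidden factors can be removed. Our running time is a large polynomial, far from the embedding time achieved in [7].

Section 2 contains preliminaries and Section 3 develops the estimators. Section 4 proves the simultaneous Hanson-Wright inequality, and Section 5 applies it.

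## 2 Notation and Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$, and $\operatorname{Diag}(A)$ for the diagonal part of $A$. The symbols $\odot$ and $\otimes$ denote the entrywise and Kronecker products. Algorithms work in the real model, with elementary functions and symmetric eigendecomposition as primitives.

We write "poly" for a polynomial bound in the size of the instance. Our walks have steps of length at most $h_0$, an inverse polynomial chosen after all other parameters. A quantity is *negligible* if it is at most $h_0\cdot{\rm poly}$ in absolute value, with the polynomial independent of $h_0$.

**Lemma 2.1.** *If $-B\preceq M\preceq B$, then $(x^{\mathsf T}My)^2\le(x^{\mathsf T}Bx)(y^{\mathsf T}By)$ and $\|M\|_F\le\|B\|_F$. If also $B\preceq I$, then $M^2\preceq B$.*

*Proof.* Write $M=B^{1/2}RB^{1/2}$ with $\|R\|_{\rm op}\le1$. This gives the first and third claims. The second is $\langle B-M,B+M\rangle\ge0$. □

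The next lemma is a grouped version of the covariance constructions in [2, 4].

**Lemma 2.2.** *Partition the coordinates into $r$ groups, and let $\mathcal Z$ be a subspace of codimension at most $cr$. There are $g_j\ge0$ with $\sum_jg_j=1$ and a matrix $U$ with range in $\mathcal Z$ such that*
$$0\preceq U\preceq G,\qquad \operatorname{tr}_j(G-U)\le cg_j\quad\forall j.$$
*Here $G$ is diagonal with value $g_j$ on group $j$, and $\operatorname{tr}_j$ is the trace over that group.*

*Proof.* The pairs $(G,U)$ satisfying everything except the trace inequalities form a compact convex set. Given weights $\gamma_j>0$, take $g_j=\alpha/\gamma_j$, where $\alpha$ normalizes the sum. Let $U=G^{1/2}RG^{1/2}$, with $R$ the orthogonal projection onto $G^{-1/2}\mathcal Z$. Then
$$\sum_j\gamma_j\operatorname{tr}_j(G-U)=\alpha\operatorname{tr}(I-R)\le\alpha cr=c\sum_j\gamma_jg_j.$$
The minimax theorem finishes the proof. □

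Multiplicative weights, with this construction as its oracle, finds a pair in polynomial time that violates the trace inequalities only negligibly. This suffices below.

## 3 Pessimistic Estimators without a Union Bound

A *walk* maintains a state and $n$ constraints, subject to the following rules.

**Footprints.** Constraint $i$ has a positive semidefinite matrix $p_i$, with trace $a_i$. The ranges of all the $p_i$ lie in a common subspace, whose current dimension is $r$. We have $\|p_i\|_F^2\le a_i^2/K$, where $K=1$ unless stated otherwise. There are fixed $\omega_i\in[1/{\rm poly},1]$ such that the matrix $(\sqrt{\omega_i\omega_j}\langle p_i,p_j\rangle)$ initially has norm at most $1$.

**Phases.** Fix $\theta_i\in[1/{\rm poly},1]$ and $k_*$ with $2^{k_*}\le{\rm poly}$. The phase of $i$ is the largest $k\in\{1,\dots,k_*\}$ with $a_i\le4^{-k}\theta_i$, or $0$ if there is none. In each phase $k<k_*$ the constraint has at most four *estimators*. These are functions of the state, shifted to vanish when the phase begins. In phase $k_*$ it has none.

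**Steps.** A step specifies a length $h\le h_0$ and a random vector $z$ with polynomially many values, all of polynomial norm. One value is selected, and the state follows a corresponding curve for time $h$ with the footprints fixed. Along these curves, each estimator $f$ has its first three derivatives bounded by poly, and $f'(0)$ is linear in $z$. Up to a negligible error,
$$\mathbb E\,[f''(0)+3f'(0)^2]\le0.\tag{3.1}$$
The sum of $h^2$ over all steps is at most poly.

**Jumps.** Between steps, estimators may decrease. The footprints may all be replaced by $Pp_iP$, for a common orthogonal projection $P$. If they are diagonal, any of their entries may be set to zero.

The following lemma abstracts the argument of [10, 3] and allows footprints that do not commute.

**Lemma 3.1.** *Before each step one can compute at most $2r/K+r/100+2$ homogeneous linear conditions with the following property. If $z$ always satisfies them, its values can be selected deterministically so that at all times*

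1. *each estimator of constraint $i$ in phase $k$ is at most $O(k+\ln(2/(\omega_i\theta_i)))$;*
2. *the sum of $h^2(zz^{\mathsf T}-\mathbb Ezz^{\mathsf T})$ over the steps so far is negligible.*

*Proof.* Give constraint $i$, in phase $k$, the weight $w_i=\omega_i2^{-k}(4+\sum_fe^f)$, summing over its estimators. Let $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ and $u_1,u_2,\dots$ be the eigenvalues and orthonormal eigenvectors of
$$S_{ij}=\sqrt{w_iw_j}\,\big(\langle p_i,p_j\rangle+1/n\big).$$
This matrix has the same nonzero spectrum as $\sum_iw_i\,\tilde p_i\tilde p_i^{\mathsf T}$, where $\tilde p_i=(p_i,n^{-1/2})$ is viewed as a vector. Initially $\lambda\le16$. We maintain $\lambda\le17$.

A jump decreases $S$ either entrywise or in the semidefinite order. A change of phase does not increase $w_i$, because $8\cdot2^{-k-1}=4\cdot2^{-k}$. As $S$ has positive entries, none of these events increases $\lambda$.

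Test the operator $\sum_iw_i\tilde p_i\tilde p_i^{\mathsf T}$ on the projection onto the common subspace, and on the last coordinate. This gives
$$\sum_iw_ia_i^2\le\lambda r,\qquad\sum_iw_i\le\lambda n.\tag{3.2}$$
Hence $\operatorname{tr}S\le\lambda(r/K+1)$, and at most $2r/K+2$ eigenvalues are at least $\lambda/2$. We require the vector $\phi(i)=u_1(i)w_i'/w_i$, which is linear in $z$, to be orthogonal to their eigenvectors.

Call an estimator *critical* if $\omega_i2^{-k}e^f\cdot\theta_i^216^{-k-1}\ge1700$. Since $a_i>4^{-k-1}\theta_i$, (3.2) allows at most $r/100$ critical estimators. We require $f'(0)=0$ for each.

The top eigenvalue is simple by the Perron-Frobenius theorem. Under our conditions, the eigenvalue perturbation formulas give $\lambda'=\lambda\langle\phi,u_1\rangle=0$ and
$$\frac{\lambda''}{\lambda}=\sum_iu_1(i)^2\frac{w_i''}{w_i}+2\sum_{l\ge2}\frac{\lambda_l}{\lambda-\lambda_l}\langle\phi,u_l\rangle^2\le\sum_iu_1(i)^2\Big(\frac{w_i''}{w_i}+2\Big(\frac{w_i'}{w_i}\Big)^2\Big).$$
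By Cauchy-Schwarz, the last bracket is at most $\sum_f(\omega_i2^{-k}e^f/w_i)(f''+3f'^2)$. Thus $\mathbb E\lambda''\le0$, and $\mathbb Ef''\le0$ for critical $f$, both up to negligible errors.

It remains to control finite steps. For $y\perp u_1$,
$$\lambda\|y\|_2^2-y^{\mathsf T}Sy=\frac12\sum_{i,j}S_{ij}u_1(i)u_1(j)\Big(\frac{y_i}{u_1(i)}-\frac{y_j}{u_1(j)}\Big)^2\ge\min_{i,j}S_{ij}\cdot\|y\|_2^2.$$
So the spectral gap is at least $1/{\rm poly}$. The weights lie between $1/{\rm poly}$ and poly, and therefore $\lambda''$ and $\lambda'''$ are polynomially bounded along a step. The third-order errors sum to ${\rm poly}\cdot\sum h^3$, which is negligible.

Let $q(z)$ list $\lambda''$, all the $f''$, and the entries of $zz^{\mathsf T}$. Select the value of $z$ minimizing the norm of the running sum of $h^2(q(z)-\mathbb Eq(z))$. Its squared norm grows by at most $h^4\cdot{\rm poly}$, so the sum stays negligible. This proves part 2 and shows that the total increase of $\lambda$ is at most negligible. The same holds for an estimator over any run of steps in which it is critical. A single step changes any estimator negligibly, so part 1 follows. □

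### 3.1 Linear forms

We need a variant of the Komlós bound. Its proof, including the rule for discarding large entries, follows [10].

**Lemma 3.2.** *Let $u_1,\dots,u_n\in\mathbb R^N$ have norm at most $1$, and let $\sum_iu_{ie}^2\le\tau$ for every $e$, where $\tau\ge1$. Given $x\in[-1,1]^N$, one can find $\sigma\in\{-1,1\}^N$ with $|\langle u_i,\sigma-x\rangle|=O(\sqrt{\ln(e\tau)})$ for all $i$.*

*Proof.* Let $K=100\ln(e\tau)$. We move $x$ along lines, freezing a coordinate once it is within $h_0\sqrt N$ of $\pm1$. Let $r$ be the number of unfrozen coordinates.

Constraint $i$ tracks a set $T_i$ of coordinates and has footprint $\operatorname{Diag}(u_{ie}^2:e\in T_i)$. Take $\omega_i=1/\tau$ and $\theta_i=1$. A coordinate leaves $T_i$ when it freezes, and is *discarded* from $T_i$ whenever $u_{ie}^2>a_i/K$. Thus $\|p_i\|_F^2\le a_i^2/K$. A discard lowers $\sqrt{a_i}$ by at least $|u_{ie}|/(2\sqrt K)$, so later motion of discarded coordinates contributes at most $4\sqrt K$.

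Let $Z_i$ accumulate the changes of $u_{ie}x_e$ made while $e\in T_i$. In phase $k$ put $\beta=2^k\sqrt K/24$ and use the two estimators
$$f=\pm\beta Z_i+12\beta^2\sum_{e\in T_i}u_{ie}^2(1-x_e^2).$$
They do not increase when $T_i$ shrinks. Since $\beta|u_{ie}|\le1/24$ on $T_i$, we have $|\partial_ef|\le2\beta|u_{ie}|$.

Add $z\perp x$ to the conditions of Lemma 3.1. While $r\ge7$ there are at most $r/2$ conditions. Lemma 2.2 with singleton groups gives a covariance $U\preceq2\operatorname{Diag}(U)$ with $\operatorname{tr}U\ge1/2$. Let $z$ be an eigenvector of $U$ of length $\sqrt{\operatorname{tr}U}$, drawn with probability proportional to its eigenvalue. Then $\mathbb Ezz^{\mathsf T}=U$ and
$$3\,\mathbb Ef'^2\le24\beta^2\sum_{e\in T_i}u_{ie}^2U_{ee}=-\mathbb Ef''.$$
Each step of length $h_0$ raises $\|x\|_2^2$ by $h_0^2\operatorname{tr}U$, so the walk ends in polynomial time.

In phase $k$ we have $12\beta^2a_i\le K$, so $Z_i$ changes by $O((K+k)/\beta)$. These bounds sum to $O(\sqrt K)$. Phase $k_*$ contributes $O(1)$ if $4^{k_*}\ge N$. Rounding the frozen coordinates and the at most six others also costs $O(1)$. □

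### 3.2 Quadratic forms

A *quadratic walk* has state $(x,D,E)$, starting from $(0,D_0,0)$. Here $D\succeq0$ is the variance still available and $E\succeq0$ is the variance given up. A step follows the curve
$$(x+hz,\ D-h^2G,\ E+h^2W),$$
and a jump may transfer a positive semidefinite part of $D$ to $E$.

Constraint $i$ has an offset $c_i$, a matrix $B_i\succeq0$, and at most four *test matrices* $M$ with $-B_i\preceq M\preceq B_i$, one of which is $B_i$. We wish to control $\langle M,X_i\rangle$, where
$$X_i=(c_i+x)(c_i+x)^{\mathsf T}+D+E.$$
We assume that $x$ and the data are polynomially bounded. We also assume that at each moment there is an orthogonal projection $Q$, whose range contains that of $D$ and all later changes of $x$, with
$$\max\{1,\|D_0\|_{\rm op}\}\,\langle B_i,Q\rangle\le a_i.\tag{3.3}$$
Two kinds of step are allowed.

- **(A)** $G$ is fixed, $U=\mathbb Ezz^{\mathsf T}\preceq G$, and $W=G-U$.
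- **(B)** $D$ and all test matrices have the form $I_8\otimes(\cdot)$. The vector $z=(z_1,\dots,z_8)$ is deterministic, $G=I_8\otimes\frac18\sum_az_az_a^{\mathsf T}$, and $W=0$.

**Lemma 3.3.** *Let $\beta_i\in[1/{\rm poly},1/8]$ satisfy $\beta_i\|D_0^{1/2}B_iD_0^{1/2}\|_{\rm op}\le1/8$. Let $Y_i\in[1,{\rm poly}]$ bound the initial value of $\langle B_i,X_i\rangle$. There are estimators for which the walk of Lemma 3.1 increases each $\langle M,X_i\rangle$ by at most*
$$O\Big(\beta_i\|D_0^{1/2}MD_0^{1/2}\|_F^2+\beta_i\|D_0^{1/2}Mc_i\|_2^2+\frac{\ln(2Y_i/\omega_i)}{\beta_i}\Big).$$

*Proof.* Drop the index $i$, and put $\theta=1/Y$, $\Lambda=\ln(2Y/\omega)$ and $\xi=c+x$. In phase $k$ let $b=2^k\beta$ and
$$\ell=\ln\mathbb E_{g\sim\mathcal N(0,D)}\,e^{b(\xi+g)^{\mathsf T}M(\xi+g)+b\langle M,E\rangle}=-\tfrac12\ln\det(I-2bMD)+\xi^{\mathsf T}H\xi+b\langle M,E\rangle.$$
Here, with $M_D=D^{1/2}MD^{1/2}$,
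$$H=(I-2bMD)^{-1}bM=bM+2b^2MD^{1/2}(I-2bM_D)^{-1}D^{1/2}M.$$
We have $b\|M_D\|_{\rm op}\le1/8$, by hypothesis in phase $0$ and by (3.3) afterwards. Thus $(I-2bMD)^{-1}$ and the derivatives of $\ell$ are polynomially bounded. Moreover $H\succeq bM$, and
$$0\le\ell-b\langle M,X\rangle\le2b^2\|M_D\|_F^2+4b^2\|D^{1/2}M\xi\|_2^2.\tag{3.4}$$
Jumps do not increase $\ell$, by Jensen's inequality. Along a step,
$$\ell'=2z^{\mathsf T}H\xi,\qquad\tfrac12\ell''=z^{\mathsf T}Hz-\langle H,G\rangle+b\langle M,W\rangle-2\xi^{\mathsf T}HGH\xi.$$
In case (A), the first three terms of $\ell''/2$ have mean $-\langle H-bM,W\rangle\le0$, so $\mathbb E\ell''\le-\mathbb E\ell'^2$. In case (B) they cancel, and $zz^{\mathsf T}\preceq64G$ gives $\ell''\le-\ell'^2/64$. Hence $f=\ell/192$, suitably shifted, satisfies (3.1).

By Lemma 3.1, $\ell$ increases by at most $O(\Lambda+k)$ in phase $k$. With (3.4), this gives the stated bound for phase $0$. Taking $M=B$, it also shows that $y=\langle B,X\rangle$ is $O(Y+\Lambda/\beta)$ when that phase ends.

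At the start of a phase $k\ge1$, Lemma 2.1 and (3.3) give $\|M_D\|_F\le4^{-k}$ and $\|D^{1/2}M\xi\|_2^2\le4^{-k}y/Y$. During the phase, $\langle M,X\rangle$ therefore increases by at most
$$2^{-k}\cdot O\big(\beta y/Y+(\Lambda+k)/\beta\big).$$
Apply this first to $M=B$. Since $\prod_k(1+O(2^{-k}))$ converges, $y$ stays $O(Y+\Lambda/\beta)$. The increases for any $M$ then sum to $O(\Lambda/\beta)$. Finally, by (3.3) the change in phase $k_*$ is at most $2^{-k_*}{\rm poly}$, which is at most $1$ for a suitable $k_*$. □

## 4 A Simultaneous Hanson-Wright Inequality

In this section $\tilde O$ hides a fixed power of $\ln s$, and $L=\ln(et)$ with $t\ge1$.

**Definition 4.1.** An **$(s,t,F)$-system** consists of a partition of the coordinates of $\mathbb R^N$ into groups of size $s\ge3$, and matrices $0\preceq C_i\preceq I$ of rank at most $s^2$, such that

(i) $\sum_iC_i\preceq tI$;

(ii) the diagonal of $C_i$ has a constant value $b_{ij}$ on group $j$, and $\sum_jb_{ij}\le1$;

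(iii) $A_i=\frac12(C_i-\operatorname{Diag}C_i)$ satisfies $\|A_i\|_F\le F$, where $L\le F^2\le s$.

Put $B_i=\frac12(C_i+\operatorname{Diag}C_i)$. Then $-B_i\preceq A_i\preceq B_i\preceq I$, $\operatorname{tr}B_i\le s$ and $\sum_iB_i\preceq tI$. The matrices $I_q\otimes C_i$ form a $(qs,t,\sqrt qF)$-system, the *$q$-fold copy*. We identify its vectors with $q\times N$ matrices.

For random signs, Hanson-Wright and a union bound give deviations $O(F\sqrt{\ln n}+\ln n)$. The next theorem removes $n$.

**Theorem 4.2.** *For any $(s,t,F)$-system one can find $\Gamma\in\{-1,0,1\}^{q\times N}$, with $q=\tilde O(1)$, such that*
$$|\langle A_i,\Gamma^{\mathsf T}\Gamma\rangle|=\tilde O(F\sqrt L)\qquad\forall i.$$
*The columns of each group together contain exactly $s'$ nonzero entries, for a common $s'\in[s,2s]$.*

Call $x$ *tame* if $\|A_ix\|_2^2=\tilde O(F^2)$ and $x^{\mathsf T}B_ix=\tilde O(s)$ for all $i$. In the next two propositions, hidden factors in the conclusions depend only on those in the hypotheses. Both proofs use Lemma 3.3 with the test matrices $A_i,-A_i,A_i^2,B_i$.

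### 4.1 Rounding

**Proposition 4.3.** *Let $x$ be tame, with each $x_e$ in a given closed interval of length at most $2$. Suppose that in each group the distances from the $x_e$ to their nearest endpoints sum to at most $\nu$, where $\nu\ge1$. One can find a tame vector $y$ of endpoints and a debt $E\succeq0$ such that*

1. *$|y^{\mathsf T}A_iy+\langle A_i,E\rangle-x^{\mathsf T}A_ix|=\tilde O(F\sqrt L)$;*
2. *$\|E\|_{\rm op}=O(\ln s)$ and $\langle B_i,E\rangle=O(\nu\ln s)$;*
3. *in each group, $\sum_eE_{ee}=O(\ln s)$, $\sum_e\sqrt{E_{ee}}=O(\sqrt\nu\ln s)$ and $\sum_e|y_e-x_e|=O(\nu)$.*

*The constants in parts 2 and 3 are absolute.*

*Proof.* Let $u_e$ be the current distance of coordinate $e$ from the endpoint that was initially nearest. We preserve $\sum_eu_e$ in each group up to negligible errors, so it stays below $2\nu$. The rounding proceeds in stages. Each stage at least halves the number $k_j$ of fractional coordinates in every group with $k_j\ge56$.

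*One stage.* Declare these groups active, and put $\rho_j=\min\{2,8\nu/k_j\}$. Let $D_0$ be diagonal, equal to $12\rho_j^2$ on their fractional coordinates and zero elsewhere. Run a quadratic walk with the current point as offset.

A coordinate is *finished* once it is within $h_0\sqrt N$ of an endpoint, and *paused* if it is unfinished and $u_e\ge\rho_j$. Neither kind moves again in this stage. A group becomes inactive when half its $k_j$ coordinates are finished. Its remaining part of $D$ is then given up by a jump. At most $k_j/4$ coordinates are paused, so an active group has at least $k_j/4$ moving coordinates.

Use the footprints $48s\operatorname{Diag}(b_{ij}:j\text{ active})$, so that $r$ counts active groups and (3.3) holds. As $\sum_ib_{ij}\le t$, their Gram matrix has row sums at most $(48s)^2t$. Take $\omega_i$ to be the reciprocal of this bound.

In each active group, require that $\sum_eu_e$ and $\sum_eu_e^2$ have zero derivative. With the conditions of Lemma 3.1, this makes at most $7r$ conditions. Lemma 2.2, applied to the moving coordinates, supplies $G$ and $U$ for a step of type (A) and length $h_0$. Draw $z$ from $U$ as in Lemma 3.2.

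Let $\tau_j$ be the running sum of $h^2g_j$. We have $\operatorname{tr}_jU\ge(k_j/4-7)g_j\ge k_jg_j/8$. By part 2 of Lemma 3.1, $\sum_eu_e^2$ has grown in group $j$ by at least $k_j\tau_j/8$. By the pausing rule, it has grown by at most $k_j\rho_j^2$. Both statements hold up to negligible errors, so $\tau_j\le9\rho_j^2$. Thus $D$ stays positive semidefinite, and the stage ends after polynomially many steps. We then move the finished coordinates to their endpoints, at negligible cost.

The debt of the stage is $E'=\sum h^2(G-U)\preceq D_0$. It omits the diagonal matrices given up in jumps, which are orthogonal to every $A_i$. In group $j$ its diagonal is supported on $k_j$ coordinates and sums to $O(\rho_j^2)$. Since $k_j\rho_j^2\le16\nu$,
$$\|E'\|_{\rm op}\le48,\qquad\langle B_i,E'\rangle\le\langle B_i,D_0\rangle=O(\nu),\qquad\sum_{e\text{ in group }j}\sqrt{E'_{ee}}=O(\sqrt\nu).$$
Let $E$ be the sum of the debts of the $O(\ln s)$ stages. It has the required properties.

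*The error.* Take $\beta_i=\beta=\sqrt L/(400F\ln s)$. While the current point is tame, $\ln(2Y_i/\omega_i)=O(L+\ln s)$. Lemma 3.3 for $A_i^2$ shows that a stage multiplies $\|A_ix\|_2^2$ by at most $1+O(\beta)$ and adds $\tilde O(F^2)$. For $B_i$, it multiplies $x^{\mathsf T}B_ix$ by at most $1+O(\beta)$ and adds $\tilde O(s)$. As $\beta\ln s\le1$, the point stays tame, uniformly over the stages. The lemma for $\pm A_i$ now bounds the error of each stage by $\tilde O(\beta F^2+L/\beta)=\tilde O(F\sqrt L)$.

*The last coordinates.* Let $x$ be the point reached and $J$ its set of fractional coordinates. There are fewer than $56$ per group. Write $(C_i)_{J,J}=\sum_{l\le s^2}u_{il}u_{il}^{\mathsf T}$, so that $\sum_l\|u_{il}\|_2^2\le56$. After rescaling the intervals, apply Lemma 3.2 to all the vectors
$$u_{il}\big/\sqrt{\|u_{il}\|_2^2+s^{-2}}\qquad\text{and}\qquad(A_ix)_J\big/\max\{1,\|A_ix\|_2\}.$$
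Lemma 2.1 gives $(A_ix)_e^2\le b_{ij}\,x^{\mathsf T}B_ix$ for $e$ in group $j$, so we may take $\tau=\tilde O(s^2t)$. The resulting displacement $\delta$ satisfies $|\delta^{\mathsf T}A_ix|=\tilde O(F\sqrt L)$ and $\delta^{\mathsf T}C_i\delta=\tilde O(L)$. Also $\delta^{\mathsf T}\operatorname{Diag}(C_i)\delta=O(1)$. Hence $\delta^{\mathsf T}B_i\delta=\tilde O(L)$, and this bounds both $|\delta^{\mathsf T}A_i\delta|$ and $\|A_i\delta\|_2^2$. Part 1 and the tameness of $y=x+\delta$ follow. Finally, $\sum_eu_e\le2\nu+112$ in each group, which gives the last bound of part 3. □

### 4.2 Repayment

**Proposition 4.4.** *Let $E\succeq0$ be an $N\times N$ matrix with $\|E\|_{\rm op}=\tilde O(1)$, and let $R_0\in\mathbb R^{8\times N}$ be tame for the $8$-fold copy. One can find a tame $R\in\mathbb R^{8\times N}$ such that, for all $i,a,e$,*
$$|\langle A_i,R^{\mathsf T}R-R_0^{\mathsf T}R_0-E\rangle|=\tilde O(F\sqrt L),\qquad(R-R_0)_{ae}^2=O(\ln s)\,(E_{ee}+s^{-2}).$$

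*Proof.* Let $\mu=\max\{1,\|E\|_{\rm op}\}$. Run a quadratic walk from $D_0=I_8\otimes E/8$ with two families of constraints. The first consists of those of the $8$-fold copy, with offset $R_0$ and $\beta_i=\sqrt L/(8\mu F)$. The second has, for each coordinate $e$, offset $0$, $\beta=1/8$, and the single test matrix $I_8\otimes B_e$. Here $B_e$ is the projection onto coordinate $e$, divided by $E_{ee}+s^{-2}$.

Let $I_8\otimes P$ project onto the range of $D$, and let $r=\operatorname{rank}P$. Use the footprints $8\mu PB_iP$ and $8\mu PB_eP$, which satisfy (3.3). The Gram matrices of the two families have norms at most $64\mu^2st$ and $64\mu^2s^4$. Take the weights $\omega$ to be half the respective reciprocals.

Add $z\perp x$ to the conditions of Lemma 3.1. There are fewer than $8r$ conditions, so some unit vector $z$ in the range of $D$ satisfies them. Take a step of type (B), of the largest length $h\le h_0$ that keeps $D\succeq0$. It lowers $\operatorname{tr}D$ by $h^2$ and raises $\|x\|_2^2$ by $h^2$. A step shorter than $h_0$ lowers $r$. So $D$ reaches zero after polynomially many steps, with no variance given up.

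Put $R=R_0+x$. For the first family, Lemma 3.3 gives the error bound and tameness. For the second we may take $Y=1$, and the lemma gives $\langle B_e,x^{\mathsf T}x\rangle=O(\ln s)$. □

### 4.3 Proof of Theorem 4.2

A debt on a $q$-fold copy can be *collapsed* to the sum of its $q$ diagonal blocks. This preserves its inner products with the $A_i$ and $B_i$, and its group traces. It does not increase the group sums of square roots of diagonal entries. It multiplies the operator norm by at most $q$.

Apply Proposition 4.3 to $x=0$, with intervals $[-1,1]$ and $\nu_0=s$. This gives the first row of $\Gamma$ and a debt $E_0$. After round $l$ we will have a debt $E_l$ satisfying parts 2 and 3 of that proposition with $\nu=\nu_l$, except that its norm may be $O(\ln^3s)$. We will also have
$$|\langle A_i,\Gamma^{\mathsf T}\Gamma+E_l\rangle|\le(l+1)\,\tilde O(F\sqrt L).\tag{4.1}$$

For the next round, apply Proposition 4.4 to $E_l$ with $R_0=0$. The entries of $R$ are $O(\ln s)$, and their absolute values sum to $\tilde O(\sqrt{\nu_l})$ in each group. Stack $\kappa=O(\ln^2s)$ copies of $R/\sqrt\kappa$, so that all entries lie in $[-1,1]$. This preserves $R^{\mathsf T}R$ and tameness. The bound on the entries of $R$ depends only logarithmically on the $\kappa$ of the previous round, so a single $\kappa$ serves for all rounds.

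Round this matrix by Proposition 4.3 on the $8\kappa$-fold copy, using the intervals $[0,1]$ and $[-1,0]$. The result has at most
$$\nu_{l+1}=\lceil c\sqrt{\nu_l}\rceil$$
nonzero entries per group, where $c=\tilde O(1)$ is independent of $l$.

To equalize these counts, use one further row. In each group, give the interval $[-1,1]$ to as many coordinates as are needed to bring the count to $\nu_{l+1}$, and the interval $\{0\}$ to the rest. Round the zero vector. Append all the new rows to $\Gamma$, and let $E_{l+1}$ be the sum of the two collapsed debts. This restores the invariants, with constants independent of $l$.

We perform a round only while $\nu_l>16c^2$, which ensures $\nu_{l+1}\le\nu_l/2$. Hence there are $O(\ln s)$ rounds, and $s'=\sum_l\nu_l\le2s$. The last debt satisfies $|\langle A_i,E_l\rangle|\le\langle B_i,E_l\rangle=\tilde O(1)$, so it can be dropped from (4.1). □

## 5 Sparse J-L via the Simultaneous Inequality

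As in [15, 7], we first choose a mask and then the entries it allows.

### 5.1 The mask matrix

We use the code construction of [15], derandomized in [7, Sections 4.2 and 5.4]. Let $1/\eta\ge2$ be an integer and $s=\lceil12\ln(2\chi)\rceil/\eta$. The construction gives $\chi$ binary words of length $s/\eta$ and weight $s$, any two of which share at most $2\eta s$ ones. Giving each coordinate its own word would cost a factor $\ln d$, so we let coordinates share words.

**Lemma 5.1.** *One can color $[d]$ with $\chi=(t/\eta)^{O(1)}$ colors so that, for each $v\in V$, the sum of $v_j^2v_k^2$ over ordered pairs $j\ne k$ of the same color is at most $4\eta$.*

*Proof.* Let $\zeta=\eta^2/(CL)$ for a large constant $C$. Call $j$ *heavy* for $v$ if $v_j^2>\zeta$, and *light* otherwise. Join two coordinates if they are heavy for a common vector. Since $\sum_vv_j^2\le t$, this graph has maximum degree at most $t/\zeta^2$. Color it properly, using the greedy algorithm.

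Now consider the vectors with entries $v_j^2/\sqrt\zeta$ on the light coordinates of $v$, and zero elsewhere. They satisfy Lemma 3.2 with $\tau=t$. So any set of coordinates can be split in two, with the light mass $\sum v_j^2$ of every $v$ differing by at most $\eta$ between the halves. After $\lceil\log_2(1/\eta)\rceil$ levels of splitting, each part has light mass at most $2\eta$.

Take the common refinement of the two partitions. A pair of the same color has at least one light member, so the sum is at most $2\cdot2\eta$. □

We may assume $\chi\ge t$. Let column $j$ of the mask be the word of its color, and let $\delta_1,\dots,\delta_{s/\eta}$ be the rows of the mask. If columns $j$ and $k$ share $q_{jk}$ ones, then
$$\sum_{j\ne k}q_{jk}v_j^2v_k^2\le2\eta s+4\eta s\qquad\forall v\in V.\tag{5.1}$$

### 5.2 The sign matrix

*Proof of Theorem 1.2.* Index the coordinates of $\mathbb R^{sd}$ by the ones of the mask, grouped by column. Let $C_v$ be the restriction of $\bigoplus_r(\delta_r\odot v)(\delta_r\odot v)^{\mathsf T}$ to these coordinates. Its rank is at most $s/\eta\le s^2$, and its diagonal on group $j$ is $v_j^2$. Each block of $\sum_vC_v$ is a principal submatrix of $\sum_vvv^{\mathsf T}$. By (5.1), this is an $(s,t,F)$-system with $F^2=2\eta s\ge L$.

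Take $\Gamma$ from Theorem 4.2. Write each of its rows into a copy of the mask, and stack the copies to form $\Pi$. Then $\Pi$ has $\tilde O(s/\eta)$ rows and exactly $s'$ nonzero entries per column, and
$$\big|\|\Pi v\|_2^2-s'\big|=2\,|\langle A_v,\Gamma^{\mathsf T}\Gamma\rangle|=\tilde O(\eta s).$$
Here $s=O(\eta^{-1}\ln(t/\eta))$. A suitable $1/\eta=\tilde O(1/\varepsilon)$ makes the error at most $\varepsilon s'$. □

### 5.3 Dense sign matrices

Without a mask, the debt can be spread evenly over the rows and repaid in place.

*Proof of Theorem 1.3.* Let $m\ge8L$ be a sufficiently large multiple of $8$. The matrices $I_m\otimes vv^{\mathsf T}$ form an $(m,t,\sqrt m)$-system on $m\times d$ matrices, with the columns as groups. It is the $8$-fold copy of the corresponding system with $m/8$ rows.

Put $\rho=C(\ln m)/\sqrt m$ for a large constant $C$. Round the zero matrix by Proposition 4.3, with intervals $[-1+\rho,1-\rho]$. Collapse the debt to a $d\times d$ matrix $\bar E$, which has diagonal entries $O(\ln m)$ and norm $O(m\ln m)$.

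Apply Proposition 4.4 to the rounded matrix and $E=I_{m/8}\otimes(8\bar E/m)$, which acts on the forms exactly as the debt does. Every entry changes by $O((\ln m)/\sqrt m)$, which is at most $\rho$. The new entries therefore lie in $[-1,1]$, within $2\rho$ of an endpoint.

Round again, with intervals $[-1,1]$ and $\nu=2\rho m$, to obtain $\Pi$. By part 2 of Proposition 4.3, the new debt affects each form by only $\tilde O(\sqrt m)$. Adding the errors gives $\big|\|\Pi v\|_2^2-m\big|=\tilde O(\sqrt{mL})$, which is at most $\varepsilon m$ for some $m=\tilde O(L/\varepsilon^2)$. □
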